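# Products, Solves and Factorizations: The Optimal Error of Unrolled Solvers for Quadratic Programs with a Gaussian-Perturbed Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for convex quadratic programs (QPs) differ in how they use linear algebra. Matrix-free networks only multiply, Douglas-Rachford (DR) splitting reuses one factorization, and Newton-type methods refactorize at every step. We determine the smallest squared primal error that each design, or any mixture of them, can reach at a given depth. Our setting is an arbitrary known strongly convex QP whose Hessian receives an unknown Gaussian perturbation, small enough to preserve strong convexity. Algorithms see the perturbation only through products and exact linear solves, and the dimension tends to infinity at fixed depth and width. The answer is governed by one concave scalar function $F$: the three designs correspond exactly to Picard iteration, the chord method and Newton's method for the equation $s=F(s)$. The lower bound needs no regularity of the algorithm, and an explicit one-channel network attains it. For nonnegative QPs with an isotropic nominal Hessian, error $\varepsilon$ requires depth $\Theta(\log(1/\varepsilon))$, with or without an initial factorization. With $k$ well-timed factorizations the optimal depth is $\Theta_k(\log^{1/(k+1)}(1/\varepsilon))$, and with unlimited factorizations it is $\log_{3/2}\log(1/\varepsilon)+O(1)$.

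## 1 Introduction

Linear systems account for most of the work in many QP solvers. Splitting solvers such as OSQP (Stellato et al., 2020) and SCS (O'Donoghue, 2021) factorize a matrix and reuse it many times. Interior point and active-set methods build a new matrix from each iterate.

Learned solvers face the same design choice. Xiong et al. (2025) replace the linear solve of DR splitting by one gradient step and unroll the result into a multi-channel network, DR-GD Net. They train it to minimize the squared distance to the solution, mostly on random perturbations of a nominal instance. In their experiments, removing the solve raises the iteration count of the underlying algorithm by a factor of at most 1.5. Such experiments compare two particular iterations. They cannot tell whether the solve has little value or whether DR splitting uses it poorly. We therefore ask:

<p align="center"><i>How much accuracy can a linear solve buy, when everything around it is designed optimally?</i></p>

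We answer this question for strongly convex QPs with arbitrary known constraints and a Gaussian perturbation of the Hessian. We count products and solves that involve the perturbed Hessian, and leave all other computation free. The dimension tends to infinity with the depth and width fixed. In this model, our contributions are the following.

- **Exact Lower Bound:** For every schedule of products, factorizations and reuses of a factorization, a scalar recursion gives the smallest possible squared primal error. The solves are exact, and the algorithm may be randomized and discontinuous. The bound therefore covers active-set rules and interior point scalings as well as neural networks.
- **An Optimal Network:** An explicit network attains the bound for every schedule. It has one channel, so no fixed number of extra channels lowers the optimal error.
- **The Value of a Factorization:** On nonnegative QPs with an isotropic nominal Hessian, a factorization made at the start saves at most a constant factor in depth. One postponed factorization reduces the depth to the order of its square root. With unlimited factorizations, the best order of convergence is exactly $3/2$.

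## 2 Related Works

**Learning-Accelerated QP Solvers.** Learning has been used to predict warm starts (Sambharya et al., 2024), to adapt the matrix that OSQP factorizes (Ichnowski et al., 2021), and to unroll matrix-free iterations (Yang et al., 2024; Xiong et al., 2025). These works construct particular solvers. We bound the error of all solvers that have the same access to the data.

**Oracle Complexity.** Pedregosa and Scieur (2020) derive average-case optimal first-order methods for unconstrained quadratics. Dereziński et al. (2026) prove matrix-vector lower bounds for linear systems. Lower bounds for second-order methods (Arjevani et al., 2019) use an oracle that returns the Hessian, which would reveal a quadratic objective in one call. Lower bounds for interior point methods, such as that of Allamigeon et al. (2022), concern algorithms that follow a central path. We are not aware of an earlier exact error bound for algorithms that choose their linear systems adaptively.

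**Optimality of Message Passing.** The closest results concern the estimation of a planted signal. Celentano et al. (2020) and Montanari and Wu (2022) show that Bayes approximate message passing (AMP) is optimal among Lipschitz first-order methods. Our product-only case is the analogue of their theorem for an optimizer, and serves here as a baseline. Dudeja et al. (2024) prove optimality of orthogonal AMP among iterations that combine prescribed functions of the data matrix with entrywise Lipschitz maps. In our setting the matrix being inverted may depend on all earlier answers, which produces the Newton recursion and the trade-off in $k$.

We borrow Gaussian conditioning from Bolthausen (2014) and Bayati and Montanari (2011), and orthogonalization of queries from Montanari and Wu (2022). The use of AMP to describe a convex optimizer follows Bayati and Montanari (2012). Our treatment of exact solves is a computation of Kac-Rice type (Azaïs and Wschebor, 2009). The optimal network is related to expectation-consistent inference and vector AMP (Opper and Winther, 2005; Rangan et al., 2019) and to smoothing methods for complementarity problems (Chen and Mangasarian, 1996). Reusing a Jacobian for several Newton steps is the method of Shamanskii (1967).

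## 3 Preliminaries

### 3.1 Perturbed Quadratic Programs

We consider

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^\top Px+c^\top x\quad\text{s.t.}\quad x\in\mathcal X:=\{x:\ b-Ax\in\mathcal K\},\qquad P=P_0-W, \tag{1}
$$

where $\mathcal K$ is a closed convex cone. The number of constraints is unrestricted. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. A *GOE matrix* is a symmetric random matrix with density proportional to $\exp(-n\|W\|_F^2/4)$. Its norm tends to $2$ in probability.

**Assumption 1.** A constant $\mu>2$ is fixed. The nominal data $(P_0,c,A,b,\mathcal K)$ are deterministic, $\mathcal X\ne\emptyset$, and $P_0\succeq\mu I$. The solution $x_{\rm nom}$ for $W=0$ has norm one. The matrix $W$ is GOE conditioned on $\mathcal E:=\{\|W\|<\mu'\}$, where $\mu':=(\mu+2)/2$.

The event $\mathcal E$ has GOE probability tending to one, and it makes (1) strongly convex. We write $x^*$ for the solution. Any nonzero $x_{\rm nom}$ can be normalized by scaling $(b,c)$.

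### 3.2 Layers and Schedules

An algorithm knows the nominal data and learns about $W$ through queries. A *query* is a pair $(R,w)\in\mathbb R^{n\times n}\times\mathbb R^n$ with $\|R\|\le1/\mu$. Its answer is

$$
u=(I-RW)^{-1}w\qquad\text{and}\qquad Wu. \tag{2}
$$

The choice $R=0$ gives a product with $W$, or equivalently with $P$.

A query also solves any nonsingular system

$$
\begin{bmatrix}P+D_1&A^\top\\-A&D_2\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=r,\qquad D_1,D_2\succeq0. \tag{3}
$$

To see this, move $Wx$ to the right-hand side. Then $x=w+RWx$, where $w$ is the primal part of the solution for $W=0$ and $R$ is the upper left block of the inverse nominal matrix. For a nominal system with right-hand side $(r_1,0)$, we have $\langle r_1,x\rangle=x^\top(P_0+D_1)x+y^\top D_2y\ge\mu\|x\|^2$. Hence $\|R\|\le1/\mu$. The vector $y$ can be computed from $Wx$.

The DR step is (3) with $D_1=I$ and $D_2=I$. An interior point step uses a diagonal $D_2$, however badly scaled. An active-set step uses $D_2=0$ and a subset of the rows of $A$.

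A *layer of width $d$* consists of at most $d$ simultaneous queries with a common matrix $R$. Let $\mathcal H_\ell$ denote the history after $\ell$ layers, including the algorithm's random seed. The vectors $w$ of layer $\ell+1$ are arbitrary measurable functions of $\mathcal H_\ell$. A *schedule* assigns one of three types to that layer.

- **Product:** $R=0$.
- **Factor:** $R$ is any measurable function of $\mathcal H_\ell$. We set $\tau(\ell)=\ell$.
- **Reuse:** $R$ is any measurable function of $\mathcal H_{\tau(\ell)}$, the history at the start of the most recent factor layer. In particular, it may be that layer's matrix.

An algorithm of depth $L$ outputs a measurable function $\hat x$ of $\mathcal H_L$. It sees solutions of linear systems, but not the entries of $P$ or of its factors.

One layer of DR-GD Net amounts to two product layers. Unrolled exact DR splitting is one factor layer followed by reuse layers, even when it has a different pretrained step size in each layer.

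## 4 Optimal Unrolled Solvers

### 4.1 The Error Map

Let $\lambda\in(0,1)$ solve $\lambda+1/\lambda=\mu$, and let $Z\sim N(0,I/n)$. For $\beta\in[0,\lambda]$, define the shifted nominal solution map and its Gaussian smoothing:

$$
J(z):=\arg\min_{x\in\mathcal X}\ \tfrac12x^\top(P_0-\beta I)x+(c-z)^\top x,\qquad J_s(z):=\mathbb E\,J(z+\sqrt s\,Z).
$$

The map $J$ is the gradient of the conjugate of a strongly convex function. It is $\lambda$-Lipschitz, and $0\preceq\nabla J\preceq(P_0-\beta I)^{-1}$ almost everywhere. Fix any solution $(\rho,\beta)$ of

$$
\rho=\mathbb E\|J(\sqrt\rho\,Z)\|^2,\qquad \beta=\tfrac1n\,\mathbb E\operatorname{tr}\nabla J(\sqrt\rho\,Z), \tag{4}
$$

and define the *error map*

$$
F(s):=\rho-\mathbb E\|J_s(\sqrt{\rho-s}\,Z)\|^2,\qquad 0\le s\le\rho.
$$

Thus $F(s)$ is the least mean squared error in predicting $J(\sqrt\rho Z)$ when an independent part of its argument, of variance $s$, is hidden.

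**Proposition 1.** *Under Assumption 1, the following hold.*

1. *System (4) has a solution, and every solution satisfies $1-\lambda\le\sqrt\rho\le2/(1-\lambda)$.*
2. *$F$ is concave, $F(0)=0$, and $0\le F'\le\lambda^2$. For $s>0$,*
$$F'(s)=\tfrac1n\mathbb E\|\nabla J_s(\sqrt{\rho-s}\,Z)\|_F^2.$$
3. *On $\{0\le s\le s'\le\rho\}$, the function*
$$H(s,s'):=\frac{F(s)-sF'(s')}{1-F'(s')}$$
*satisfies $0\le H(s,s')\le F(s)$ and is nondecreasing in each argument. Its Lipschitz constant is bounded in terms of $\mu$.*

The proof is in Appendix A. Given a schedule, set $s_0=\rho$ and

$$
s_{\ell+1}=s_\ell-\frac{s_\ell-F(s_\ell)}{1-\chi_\ell},\qquad
\chi_\ell=\begin{cases}0&\text{product layer},\\ F'(s_{\tau(\ell)})&\text{reuse layer},\\ F'(s_\ell)&\text{factor layer}.\end{cases} \tag{5}
$$

These are the Picard, chord and Newton steps for $s=F(s)$. In the first case $s_{\ell+1}=F(s_\ell)$, and in the other two $s_{\ell+1}=H(s_\ell,s_{\tau(\ell)})$. In all cases $0\le s_{\ell+1}\le\lambda^2s_\ell$.

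### 4.2 The Network

> **Algorithm 1: Smoothed Newton Net**
>
> **Input:** nominal data and a schedule of depth $L$.
>
> **Initialize:** $x^0\gets0$, $z^0\gets0$.
>
> **For** $\ell=0,\dots,L-1$:
>
> - In a product layer, set $x^{\ell+1}\gets J_{s_\ell}(z^\ell)$ and $z^{\ell+1}\gets Wx^{\ell+1}-\beta x^\ell$.
> - In a factor layer, first set $B\gets\nabla J_{s_\ell}(z^\ell)$, or $B\gets0$ if $s_\ell=0$.
> - In a factor or reuse layer, solve
> $$x^{\ell+1}=J_{s_\ell}(z^\ell)+B(z^{\ell+1}-z^\ell),\qquad z^{\ell+1}=(W-\beta I)x^{\ell+1}. \tag{6}$$
>
> **Return** $\hat x=J_{s_L}(z^L)$.

System (6) is a single query with $R=(I+\beta B)^{-1}B$. The eigenvalues of $B$ lie in $[0,1/(\mu-\beta)]$, so $\|R\|\le1/\mu$. When $B$ is invertible, (6) is a system with matrix $P+D$, where $D=B^{-1}+\beta I-P_0\succeq0$.

The maps $J_s$ depend only on the nominal data. They may be expensive to evaluate in general, but Section 5 gives a case with closed forms.

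### 4.3 Optimality

**Theorem 2.** *Fix $\mu>2$, a depth $L$, a width $d$, a schedule, and $\varepsilon>0$. As $n\to\infty$, the following hold uniformly over the nominal data satisfying Assumption 1.*

1. *Uniformly over all algorithms of Section 3.2 with this schedule and width,*
$$\Pr\big(\|\hat x-x^*\|^2\le F(s_L)-\varepsilon\big)\to0.$$
2. *For Algorithm 1, which has width one,*
$$\Pr\big(\big|\|\hat x-x^*\|^2-F(s_L)\big|\ge\varepsilon\big)\to0.$$

The proof is in Appendix B, and its idea is as follows. The solution behaves like $J$ applied to a Gaussian vector of variance $\rho$. If $x^*$ is at squared distance $s$ from the span of the vectors $u$ returned so far, then a part of that Gaussian vector of variance $s$ is still hidden.

A product can at best add the conditional mean of $x^*$ to the span, which gives $s^+=F(s)$. The output of a solve also depends linearly on the Gaussian part that the same solve uncovers, which has variance $s-s^+$. This gives $s^+=F(s)-\chi(s-s^+)$. The slope $\chi$ measures how well the Jacobian of $J$ could be predicted when the matrix was chosen.

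The main obstacle is that an exact solve depends on all of $W$, so the posterior law of $W$ is no longer Gaussian. We cannot replace the solve by a long inner iteration either, because a discontinuous algorithm may amplify an arbitrarily small difference. We therefore compute the posterior exactly.

## 5 Case Study: Nonnegative QPs

Take $P_0=\mu I$ and $\mathcal X=\mathbb R^n_+$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $t_i=\sqrt{n/s}\,(z_i-c_i)$,

$$
J_s(z)_i=\frac{\sqrt{s/n}}{\mu-\beta}\big(t_i\Phi(t_i)+\varphi(t_i)\big),\qquad D=(\mu-\beta)\operatorname{diag}\Big(\frac{1-\Phi(t_i)}{\Phi(t_i)}\Big).
$$

Algorithm 1 thus uses a smoothed ReLU and systems of the form "$P$ plus a diagonal". It needs $O(n)$ scalar operations between queries.

Call a depth *sufficient* for $\varepsilon$ if Algorithm 1, with some allowed schedule, achieves $\|\hat x-x^*\|^2\le\varepsilon$ with probability tending to one as $n\to\infty$. Call it *insufficient* if this probability tends to zero for every allowed schedule and every algorithm of fixed width.

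**Corollary 3.** *Let Assumption 1 hold with $P_0=\mu I$, $\mathcal X=\mathbb R^n_+$ and $\|c\|\le C_0$. For small fixed $\varepsilon>0$, the threshold between insufficient and sufficient depth is given below. The constants depend only on $\mu$, $C_0$ and, where indicated, $k$.*

| Allowed factor layers | Optimal depth |
|---|---|
| None, as in DR-GD Net | $\Theta(\log(1/\varepsilon))$ |
| The first layer only, as in DR splitting | $\Theta(\log(1/\varepsilon))$ |
| At most $k$, placed freely | $\Theta_k\big((\log(1/\varepsilon))^{1/(k+1)}\big)$ |
| Any number | $\log_{3/2}\log(1/\varepsilon)+O(1)$ |

The proof is in Appendix C. On this family, the first two rows support the decision of Xiong et al. (2025) to remove the DR solve. The third row shows that the limitation lies in the timing of the factorization: with $k=1$, depth $\Theta(\sqrt{\log(1/\varepsilon)})$ is enough.

The last row is consistent with the fast local convergence of Newton-type methods in a fixed dimension (Hintermüller et al., 2002). The neighborhoods in those results may shrink with $n$, whereas we let $n\to\infty$ first.

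## 6 Conclusions

For strongly convex QPs with a Gaussian-perturbed Hessian, we found the optimal high-dimensional error of every fixed schedule of products, solves and factorizations. Designing the best schedule reduces to solving one scalar equation with Picard, chord and Newton steps. Our analysis does not cover perturbations of the constraint matrix, sparse perturbations, or depths that grow with the dimension. These are natural directions for further work.

## A Proof of Proposition 1

**Part 1.** Since $J(-\beta x_{\rm nom})=x_{\rm nom}$, we have $|\|J(0)\|-1|\le\lambda^2$. The map $r\mapsto(\mathbb E\|J(rZ)\|^2)^{1/2}$ is a $\lambda$-contraction of $[0,\infty)$. Its fixed point $r(\beta)$ is continuous in $\beta$ and satisfies $|r-\|J(0)\||\le\lambda r$. This gives the bounds.

By Gaussian integration by parts,

$$\tfrac1n\mathbb E\operatorname{tr}\nabla J(rZ)=\mathbb E\langle Z,J(rZ)\rangle/r.$$

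At $r=r(\beta)$ this is a continuous function of $\beta\in[0,\lambda]$ with values in $[0,\lambda]$, so it has a fixed point.

**Part 2.** Let $\alpha_k\ge0$ be the squared $L^2$ norm of the degree-$k$ part of the Hermite expansion of $J(\sqrt\rho Z)$. Then $\sum_k\alpha_k=\rho$. Mehler's formula, applied to $J$ and to $\nabla J$, gives

$$
F(s)=\rho-\sum_k\alpha_k(1-s/\rho)^k,\qquad \tfrac1n\mathbb E\|\nabla J_s(\sqrt{\rho-s}Z)\|_F^2=\frac1\rho\sum_kk\alpha_k(1-s/\rho)^{k-1}.
$$

The second series is $F'(s)$. It is nonincreasing in $s$, and it is at most $\lambda^2$ because $\|\nabla J_s\|\le\lambda$.

**Part 3.** The bounds on $H$ follow from $sF'(s')\le F(s)\le s$. Since $(k-1)t(1-t)^{k-2}\le1$ for $k\ge2$ and $t\in[0,1]$, the series gives $s|F''(s)|\le F'(0)\le\lambda^2$. Hence

$$
\partial_sH=\frac{F'(s)-F'(s')}{1-F'(s')},\qquad \partial_{s'}H=\frac{(s-F(s))\,|F''(s')|}{(1-F'(s'))^2}
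$$

both lie in $[0,(1-\lambda^2)^{-2}]$. ∎

We record one more estimate. Put

$$\mathcal D_s(z):=\sqrt n\,\mathbb E[J(z+\sqrt sZ)Z^\top],$$

which equals $\sqrt{s/n}\,\nabla J_s(z)$ for $s>0$. Jensen's inequality and Bessel's inequality for the orthonormal family $(\sqrt nZ_i)_i$ give

$$
\max\big\{\|J_s(z)-J_{s'}(z')\|,\ \|\mathcal D_s(z)-\mathcal D_{s'}(z')\|_F\big\}\le\|z-z'\|+|\sqrt s-\sqrt{s'}|. \tag{7}
$$

## B Proof of Theorem 2

The proof has three parts.

- Sections B.1–B.3 attach to each layer a matrix, its *field*, and show that it behaves like a fresh Gaussian matrix.
- Section B.4 expresses $x^*$ in terms of the fields.
- Sections B.5 and B.6 derive the lower and upper bounds.

For uniformity, it suffices to treat an arbitrary sequence of nominal data and algorithms indexed by $n$. Some constructions use $T$ auxiliary iterations. We write $X\simeq Y$ if

$$\lim_{T\to\infty}\limsup_{n\to\infty}\Pr(\|X-Y\|>\varepsilon)=0\quad\text{for all }\varepsilon>0,$$

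and $X\lesssim Y$ if $(X-Y)_+\simeq0$. For quantities that do not depend on $T$, this is convergence in probability. "Bounded" means bounded by a constant independent of $n$, with probability tending to one. Every norm bound that multiplies an error term is also independent of $T$.

### B.1 Fields

Let $\mathcal V_\ell$ be the span of the vectors $u$ returned in the first $\ell$ layers. Let $\Pi_\ell$ be its orthogonal projector, and put $\Pi_\ell^\perp=I-\Pi_\ell$. The history determines $W$ on $\mathcal V_\ell$, and hence the subspace $(I-RW)\mathcal V_\ell$ for the next matrix $R$.

A right-hand side in that subspace has a known answer. By replacing redundant right-hand sides, we may assume that each layer has exactly $d$ of them, linearly independent modulo $(I-RW)\mathcal V_\ell$. This only enlarges the history, and it makes $\dim\mathcal V_\ell=\ell d$.

Let $V_\ell\in\mathbb R^{n\times d}$ be the Gram-Schmidt basis of $\mathcal V_\ell\cap\mathcal V_{\ell-1}^\perp$. The *field* of layer $\ell$ is the $\mathcal H_\ell$-measurable matrix

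$$
\Gamma_\ell:=\Pi_{\ell-1}^\perp WV_\ell-\tfrac12V_\ell V_\ell^\top WV_\ell .
$$

Write $V=[V_1,V_2,\dots]$, $\Gamma=[\Gamma_1,\Gamma_2,\dots]$ and $S=\Gamma V^\top$. The block $\Gamma_j^\top V_\ell$ equals $V_j^\top WV_\ell$ for $j<\ell$, half of that for $j=\ell$, and zero for $j>\ell$. Therefore

$$
Wx=Sx+S^\top x\qquad\text{for all }x\in\operatorname{range}V. \tag{8}
$$

Let $\gamma$ be the law of a matrix with independent $N(0,1/n)$ entries. Call a random matrix $X$, with $n$ rows and a fixed number of columns, *Gaussian-like given $\mathcal H$* if

$$\psi(X)-\int\psi\,d\gamma\to0\quad\text{in probability}$$

for every sequence of $\mathcal H$-measurable functions $\psi$ that are $1$-Lipschitz in the Frobenius norm. We use three properties.

**(a)** A matrix with law $\gamma$ that is independent of $\mathcal H$ is Gaussian-like, because $\operatorname{Var}_\gamma\psi\le1/n$. The property survives perturbations whose norm tends to zero in probability.

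**(b)** Suppose each of finitely many $X_j$ is $\mathcal H_j$-measurable and Gaussian-like given $\mathcal H_{j-1}$. Then $[X_{\ell+1},X_{\ell+2},\dots]$ is Gaussian-like given $\mathcal H_\ell$. To see this, integrate out the last block and repeat.

**(c)** Let $X$ be Gaussian-like given $\mathcal H$. Let $f_\alpha,g_\alpha$ be $\mathcal H$-measurable maps into a Euclidean space, indexed by $\alpha$ in a bounded set of fixed dimension. Suppose they are bounded at $0$, $C$-Lipschitz in $X$, and $C(1+\|X\|_F)$-Lipschitz in $\alpha$. Then

$$
\sup_\alpha\Big|\langle f_\alpha(X),g_\alpha(X)\rangle-\int\langle f_\alpha,g_\alpha\rangle\,d\gamma\Big|\to0\quad\text{in probability}.
$$

For one $\alpha$, apply the definition to $\|f_\alpha\pm g_\alpha\|$, which has bounded mean and variance $O(1/n)$, and polarize. A finite net then gives the supremum. Because of the supremum, we may substitute a random $\alpha$ that depends on $X$.

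In particular, for a bounded $\mathcal H$-measurable vector $h$ and matrix $B$,

$$
X^\top h\simeq0,\qquad X^\top BX\simeq\tfrac1n(\operatorname{tr}B)\,I,\qquad X^\top X\simeq I. \tag{9}
$$

### B.2 The Posterior After Exact Solves

Let $\mathbb P_\ell$ be the conditional law of $W$ given $\mathcal H_\ell$. Let $\mathbb Q_\ell$ be the GOE law conditioned only on the observed values of $W$ on $\mathcal V_\ell$, with that subspace regarded as fixed. Under $\mathbb Q_\ell$, the block $\Pi_\ell^\perp W\Pi_\ell^\perp$ has its original GOE law.

**Lemma 4.** *Let $R_1,\dots,R_{\ell d}$ be the matrices of the queries made so far. Then*

$$
\mathbb P_\ell(dW)\ \propto\ \mathbf 1_{\mathcal E}(W)\prod_j\det(I-R_jW)\ \mathbb Q_\ell(dW). \tag{10}
$$

*Moreover, there is $C=C(\mu,\ell,d)$ such that, with probability tending to one, $\mathbb P_\ell(\mathcal B)\le C\,\mathbb Q_\ell(\mathcal B\cap\mathcal E)^{1/2}$ for all events $\mathcal B$.*

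*Proof.* We prove (10) one query at a time. Suppose that the current posterior has a density on the affine space $\mathcal A=\{W=W^\top:WU=Y\}$, where $U$ is an orthonormal basis of the current span $\mathcal V$.

The answer to the next query $(R,w)$ is determined by $y=Wu$, because $u=w+Ry$. Each fiber of the map $W\mapsto y$ is the affine set $\{W\in\mathcal A:W(w+Ry)=y\}$ intersected with $\mathcal E$.

The vector $y$ lies in the fixed affine space $\{y:U^\top y=Y^\top(w+Ry)\}$. Its direction space is

$$\mathcal Y=\ker(U^\top-Y^\top R)=(I-WR)^{-1}\mathcal V^\perp.$$

The differential of $W\mapsto y$ is $\dot W\mapsto(I-WR)^{-1}\dot Wu$. It is a composition of two maps.

- The map $\dot W\mapsto\dot Wu$ sends the tangent space of $\mathcal A$ onto $\mathcal V^\perp$, since $u\notin\mathcal V$. It is the same map at all points of a fiber.
- The second map is the inverse of the restriction $I-WR:\mathcal Y\to\mathcal V^\perp$. The induced map $\mathbb R^n/\mathcal Y\to\mathbb R^n/\mathcal V^\perp$ is represented by $U^\top-Y^\top R$, which does not depend on $W$. So the determinant of the restriction is a constant multiple of $\det(I-WR)=\det(I-RW)>0$.

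Along a fiber, the normal Jacobian is therefore proportional to $1/\det(I-RW)$. By the coarea formula, conditioning on $y$ restricts the density to the fiber and multiplies it by $\det(I-RW)$. This proves (10).

For the second claim, use the metric $\sqrt{n/2}\,\|\cdot\|_F$, in which $\mathbb Q_\ell$ is a standard Gaussian measure on an affine space. We need two standard facts (Ledoux, 2001).

- A standard Gaussian measure conditioned on a convex set satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\operatorname{Lip}(f)^2/2}$.
- The $t$-neighborhood of a set of Gaussian measure $\Phi(h)$ has measure at least $\Phi(h+t)$.

On the convex set $\mathcal E$, the function $f=\sum_j\log\det(I-R_jW)$ has a bounded Lipschitz constant in this metric, because

$$|\operatorname{tr}((I-RW)^{-1}R\dot W)|\le\sqrt n\,\|\dot W\|_F/(\mu-\mu').$$

Under $\mathbb Q_\ell(\cdot\mid\mathcal E)$, the first fact and Jensen's inequality bound $\mathbb Ee^{2f}/(\mathbb Ee^f)^2$. Cauchy-Schwarz then gives

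$$
\mathbb P_\ell(\mathcal B)\le C\,\mathbb Q_\ell(\mathcal B\mid\mathcal E)^{1/2}. \tag{11}
$$

It remains to bound $\mathbb Q_\ell(\mathcal E)$ from below. Let $\mathcal E'=\{\|W\|\le(2+\mu')/2\}$. By Markov's inequality, $\mathbb P_\ell(\mathcal E')\ge1/2$ with probability tending to one. In that case (11) gives $\mathbb Q_\ell(\mathcal E')\ge\delta\,\mathbb Q_\ell(\mathcal E)$ for a constant $\delta\in(0,1)$.

Write $\mathbb Q_\ell(\mathcal E')=\Phi(h)$. The set $\mathcal E$ contains a $t_n$-neighborhood of $\mathcal E'$ with $t_n\to\infty$, so $\Phi(h)/\Phi(h+t_n)\ge\delta$. This ratio is nondecreasing in $h$, by log-concavity of $\Phi$. At $h=\Phi^{-1}(\delta/2)$ it tends to $\delta/2$. Hence $\mathbb Q_\ell(\mathcal E)\ge\Phi(h)\ge\delta/2$ for large $n$. ∎

### B.3 The Field of a Solve

For $\|R\|\le1/\mu$ and $|t|\le\lambda$, the matrix $R_{(t)}=(I-tR)^{-1}R$ has norm at most $1/(\mu-\lambda)=\lambda$. Its derivative in $t$ is $R_{(t)}^2$. Hence $t\mapsto\frac1n\operatorname{tr}R_{(t)}$ is a $\lambda^2$-contraction of $[-\lambda,\lambda]$. Let $\theta$ be its fixed point, and put $\hat R=R_{(\theta)}$. Both are functions of $R$ alone.

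**Lemma 5.** *Let $\hat W$ be GOE. Let $R$ be deterministic with $\|R\|\le1/\mu$, and let $\mathcal L$ be a deterministic subspace of bounded dimension. Let $\psi$ be deterministic and $1$-Lipschitz. Uniformly over matrices $U$ with $d$ orthonormal columns in $(I-R\hat W)^{-1}\mathcal L$,*

$$
\psi(\hat WU-\theta U)\simeq\int\psi\,d\gamma,\qquad U^\top\hat WU\simeq2\theta I.
$$

*Moreover, the columns of $U-\hat R(\hat WU-\theta U)$ lie in $\mathcal N:=(I-\theta R)^{-1}\mathcal L$.*

*Proof.* The last claim follows from the identity

$$
I-R\hat W=(I-\theta R)\big(I-\hat R(\hat W-\theta I)\big). \tag{12}
$$

For the other claims, we run an auxiliary sequence of single products with $\hat W$, and define $\hat V,\hat\Gamma,\hat S$ as in Section B.1. Adaptive products leave the law of the unobserved block of a GOE matrix unchanged. The field of a new unit direction $v$ is therefore conditionally centered Gaussian with covariance $(\Pi^\perp-\frac12vv^\top)/n$, where $\Pi$ projects onto the earlier directions. By (a) and (b), $\hat\Gamma$ is Gaussian-like.

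For each $p$ in an orthonormal basis of $\mathcal N$, query in turn the vectors

$$h^{j+1}=p+\hat R\hat Sh^j,\qquad h^0=0,\quad j=0,\dots,T-1.$$

This is a valid adaptive sequence, since $\hat Sh^j$ is known once $h^j$ has been queried. By (9), $\|\hat S\|\to1$ and $\hat S^\top h^{j+1}-\theta h^j\to0$ in probability. Successive differences thus contract by the factor $\lambda+o(1)$. So $h=h^T$ satisfies

$$\hat S^\top h\simeq\theta h,\qquad h-\hat R\hat Sh\simeq p.$$

By (8) and (12), $h\simeq(I-R\hat W)^{-1}(I-\theta R)p$.

Every unit vector of $(I-R\hat W)^{-1}\mathcal L$ is a combination of these last vectors with bounded coefficients. Hence, uniformly in $U$,

$$
U\simeq\hat V\hat V^\top U,\qquad \hat S^\top U\simeq\theta U,\qquad \hat WU-\theta U\simeq\hat\Gamma\,(\hat V^\top U).
$$

The first two relations and (8) give $U^\top\hat WU\simeq2\theta I$. The first also shows that $\hat V^\top U\simeq O$ for some $O$ with orthonormal columns. For each deterministic such $O$, we have $\psi(\hat\Gamma O)-\int\psi\,d\gamma\to0$ by rotation invariance of $\gamma$. For fixed $T$, a finite net makes this uniform in $O$. ∎

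**Lemma 6.** *Consider layer $\ell+1$ of any algorithm, with matrix $R$. Then $\Gamma_{\ell+1}$ is Gaussian-like given $\mathcal H_\ell$, and $\Gamma_{\ell+1}^\top V_{\ell+1}\simeq\theta I$. Moreover, there is an $\mathcal H_\ell$-measurable subspace $\mathcal N$ of bounded dimension such that the distance from each column of $V_{\ell+1}-\hat R\Gamma_{\ell+1}$ to $\mathcal N$ tends to zero in probability.*

*Proof.* Fix the history and work first under $\mathbb Q_\ell$, on the event $\mathcal E$. We may write $\Pi_\ell^\perp W\Pi_\ell^\perp=\Pi_\ell^\perp\hat W\Pi_\ell^\perp$ for a GOE matrix $\hat W$.

A column $v$ of $V_{\ell+1}$ has the form $u-v_0$. Here $v_0\in\mathcal V_\ell$, and $u=w+RWu$ for some $w$ in the span of the right-hand sides $w_1,\dots,w_d$. Since $v\perp\mathcal V_\ell$, we have $Wv-\hat Wv\in\mathcal V_\ell$. Therefore

$$
v-R\hat Wv=w-v_0+RWv_0+R(Wv-\hat Wv)
$$

lies in $\mathcal L:=\operatorname{span}(w_i)+\mathcal V_\ell+RW\mathcal V_\ell+R\mathcal V_\ell$. This subspace is determined by the history.

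Apply Lemma 5 with $U=V_{\ell+1}$. The test function $\psi(X)=\|\Pi_\ell X\|_F$ gives $\Pi_\ell(\hat WU-\theta U)\simeq0$. Hence

$$\Gamma_{\ell+1}=\Pi_\ell^\perp\hat WU-\tfrac12UU^\top\hat WU\simeq\hat WU-\theta U.$$

All three claims now follow under $\mathbb Q_\ell$. Their failure probabilities tend to zero uniformly over histories and test functions, because Lemma 5 holds for every deterministic sequence. For a fixed history, the failure events depend only on $W$. Lemma 4 transfers the conclusion to $\mathbb P_\ell$. ∎

### B.4 The Solution as a Function of the Fields

For the analysis, we append $T+1$ product layers to the algorithm. From now on $V,\Gamma,S$ include these layers. By Lemma 6 and (b), $\Gamma_{>\ell}:=[\Gamma_{\ell+1},\dots]$ is Gaussian-like given $\mathcal H_\ell$ for every $\ell$.

Consider a coefficient vector $a=(a_1,a_2,\dots)$, with one block per layer and $\|a\|^2=\rho$. Write $a_{\le\ell}$ and $a_{>\ell}$ for its two parts, padded with zeros when needed. Define

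$$
\sigma_\ell=\|a_{>\ell}\|^2,\qquad z_\ell=\Gamma a_{\le\ell},\qquad \bar x_\ell=J_{\sigma_\ell}(z_\ell),\qquad G_\ell=\nabla J_{\sigma_\ell}(z_\ell),
$$

with $G_\ell=0$ if $\sigma_\ell=0$. For the last layer, $\bar x_\ell=J(\Gamma a)$.

Let $h$ and $B$ be a bounded $\mathcal H_\ell$-measurable vector and matrix. Uniformly in $a$,

$$
\langle h,J(\Gamma a)\rangle\simeq\langle h,\bar x_\ell\rangle,\qquad \Gamma_{>\ell}^\top B^\top J(\Gamma a)\simeq\tfrac1n\langle B,G_\ell\rangle\,a_{>\ell}, \tag{13}
$$

$$
\langle\bar x_\ell,J(\Gamma a)\rangle\simeq\|\bar x_\ell\|^2\simeq\rho-F(\sigma_\ell),\qquad \Gamma^\top\bar x_\ell\simeq\beta a_{\le\ell}, \tag{14}
$$

$$
\tfrac{\sigma_\ell}n\|G_\ell\|_F^2\simeq\sigma_\ell F'(\sigma_\ell),\qquad \sqrt{\sigma_\ell}\,\big(\tfrac1n\operatorname{tr}G_\ell-\beta\big)\simeq0. \tag{15}
$$

Each relation is an instance of (c), whose hypotheses follow from (7). For (13), integrate over $\Gamma_{>\ell}$ given $\mathcal H_\ell$. For (14) and (15), integrate over all of $\Gamma$. The Gaussian expectations follow from integration by parts, (4) and Proposition 1. By expanding in an orthonormal basis, the relations involving $h$ in (9) and (13) extend to any bounded vector in an $\mathcal H_\ell$-measurable subspace of bounded dimension.

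**Lemma 7.** *The appended layers can be chosen so that some random $a$ with $\|a\|^2=\rho$ satisfies*

$$
x^*\simeq Va\simeq J(\Gamma a),\qquad S^\top x^*\simeq\beta x^*,\qquad (W-\beta I)x^*\simeq\Gamma a.
$$

*Proof.* Take a deterministic $y^0$ with $\|y^0\|^2=\rho$, and query $y^0,\dots,y^T$, where $y^{j+1}=J(Sy^j)$. Apply (14) at the last layer with $a=\sqrt\rho\,V^\top y^j/\|y^j\|$. By induction on $j$, for fixed $T$,

$$\|y^{j+1}\|^2-\rho\to0,\qquad S^\top y^{j+1}-\beta y^j\to0\qquad\text{in probability}.$$

Since $J$ is $\lambda$-Lipschitz and $\|S\|\to1$, we have $y^T\simeq y^{T-1}$. By (8), it follows that

$$r:=Sy^{T-1}-(W-\beta I)y^T\simeq0.$$

The optimality condition for $y^T=J(Sy^{T-1})$ reads $r\in Py^T+c+N_{\mathcal X}(y^T)$, where $N_{\mathcal X}$ is the normal cone. Strong monotonicity gives $\|y^T-x^*\|\le\|r\|/(\mu-\mu')$. Now take $a=\sqrt\rho\,V^\top y^T/\|y^T\|$. ∎

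We use this $a$ in the rest of the proof. Then $\sigma_\ell\simeq\operatorname{dist}^2(x^*,\mathcal V_\ell)$.

### B.5 The Lower Bound

Suppose that layer $\ell+1\le L$ is a factor or reuse layer. Write

$$\tau=\tau(\ell),\qquad \Delta=\|a_{\ell+1}\|^2=\sigma_\ell-\sigma_{\ell+1},\qquad v=Va_{\le\ell+1}.$$

By Lemma 6, $v\simeq h+\hat R\Gamma_{\ell+1}a_{\ell+1}$ for a bounded vector $h$ in the $\mathcal H_\ell$-measurable space $\mathcal V_\ell+\mathcal N$. By (9),

$$
\|v\|^2\simeq\|h\|^2+\tfrac\Delta n\|\hat R\|_F^2.
$$

The matrix $\hat R$ is $\mathcal H_\tau$-measurable. Use the first relation of (13) at time $\ell$ and the second at time $\tau$ to obtain

$$
\|v\|^2=\langle v,Va\rangle\simeq\langle v,J(\Gamma a)\rangle\simeq\langle h,\bar x_\ell\rangle+\tfrac\Delta n\langle\hat R,G_\tau\rangle .
$$

Apply $2\langle p,q\rangle\le\|p\|^2+\|q\|^2$ to both terms and subtract the previous display. This gives

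$$
\rho-\sigma_{\ell+1}=\|v\|^2\lesssim\|\bar x_\ell\|^2+\tfrac\Delta n\|G_\tau\|_F^2\simeq\rho-F(\sigma_\ell)+\Delta F'(\sigma_\tau).
$$

The last step uses (14), (15) and $\Delta\le\sigma_\tau$. Rearranging gives $H(\sigma_\ell,\sigma_\tau)\lesssim\sigma_{\ell+1}$.

In a product layer $\hat R=0$, and the same argument gives $F(\sigma_\ell)\lesssim\sigma_{\ell+1}$. Since $\sigma_0=s_0$, and $F$ and $H$ are monotone and uniformly Lipschitz, induction yields

$$
s_\ell\lesssim\sigma_\ell\qquad(0\le\ell\le L). \tag{16}
$$

Finally, let $h$ be an $\mathcal H_L$-measurable unit vector whose span contains $\hat x$. By (13) and (14),

$$
\|\hat x-x^*\|^2\ge\|x^*\|^2-\langle h,x^*\rangle^2\gtrsim\rho-\|\bar x_L\|^2\simeq F(\sigma_L)\gtrsim F(s_L).
$$

The two ends do not depend on $T$. This proves part 1.

### B.6 The Upper Bound

For Algorithm 1, we show by induction that

$$
\sigma_\ell\simeq s_\ell,\qquad x^\ell\simeq Va_{\le\ell},\qquad z^\ell\simeq z_\ell. \tag{17}
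$$

This holds at $\ell=0$. Assume it up to $\ell$, so that $J_{s_\ell}(z^\ell)\simeq\bar x_\ell$ by (7). Put $x=x^{\ell+1}$ and $e=x^*-x$. It suffices to prove

$$
\|e\|^2\simeq s_{\ell+1},\qquad z^{\ell+1}\simeq Sx. \tag{18}
$$

Indeed, $x\in\mathcal V_{\ell+1}$ gives $\|e\|^2\simeq\sigma_{\ell+1}+\|x-Va_{\le\ell+1}\|^2$. Together with (16) and (18), this implies (17) at $\ell+1$.

**Product layers.** Here $x\simeq\bar x_\ell$. By (14), $\|e\|^2\simeq F(s_\ell)$ and $S^\top x\simeq\beta x^\ell$. Then (8) gives (18).

**Factor and reuse layers.** Write $\tau=\tau(\ell)$. By (6) and Lemma 7,

$$
e\simeq r+B(W-\beta I)e,\qquad r:=J(\Gamma a)-\bar x_\ell-B\Gamma a_{>\ell}. \tag{19}
$$

By passing to subsequences, we may assume that $s_\ell$ either tends to zero or is bounded away from zero.

If $s_\ell\to0$, then $r\simeq0$. The matrix $I-B(W-\beta I)=(I+\beta B)(I-RW)$ has a bounded inverse, so $e\simeq0$. Then (18) follows from Lemma 7.

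Otherwise $s_\tau\ge s_\ell$ is bounded away from zero. By (7), (15) and (17),

$$
\tfrac1n\|B-G_\tau\|_F^2\simeq0,\qquad \tfrac1n\|B\|_F^2\simeq\chi_\ell,\qquad \tfrac1n\operatorname{tr}B\simeq\beta. \tag{20}
$$

Here we also used $|F''(s)|\le1/s$. Since $R_{(\beta)}=B$, the contraction property in Section B.3 gives $\theta\simeq\beta$. We finish in three steps.

*Step 1: separating the observed directions.* By Lemma 6 and $x\in\mathcal V_{\ell+1}$, we have $\Pi_\ell^\perp(S^\top x-\beta x)\simeq0$. By Lemma 7, the same holds with $e$ in place of $x$. Hence (8) gives

$$
(W-\beta I)e\simeq S\Pi_\ell^\perp e+Qe,\qquad Q:=S\Pi_\ell+\Pi_\ell S^\top-\beta\Pi_\ell .
$$

So (19) becomes $e\simeq e'+f$, where

$$e':=r+BS\Pi_\ell^\perp e,\qquad f:=BQe.$$

*Step 2: the term $f$ vanishes.* By (9) and (13), $\langle h,e'\rangle\simeq0$ for every bounded $\mathcal H_\ell$-measurable $h$. The matrices $Q$, $\Pi_\ell$ and $\Pi_\ell S^\top$ are $\mathcal H_\ell$-measurable, with bounded norm and rank. Each therefore maps $e'$ to a vector $\simeq0$. In particular, $Qe\simeq Qf$.

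Since $0\preceq B\preceq I/(\mu-\beta)$ and $\beta\le1$,

$$
(\mu-\beta)\|f\|^2\le\langle f,Qe\rangle\simeq\langle f,Qf\rangle\lesssim2\|\Pi_\ell f\|\,\|f\|-\beta\|\Pi_\ell f\|^2\le(2-\beta)\|f\|^2.
$$

As $\mu>2$, we get $f\simeq0$ and $e\simeq e'$. It follows that $\Pi_\ell e\simeq0$ and $\Pi_\ell S^\top e\simeq0$. With Step 1, this gives $S^\top e\simeq\beta e$, and thus $S^\top x\simeq\beta x$. Hence $z^{\ell+1}=(W-\beta I)x\simeq Sx$.

*Step 3: the size of the error.* Let $\alpha$ be any bounded coefficient vector supported after layer $\ell$. By (9), (20) and the second relation of (13) at time $\tau$,

$$
\|B\Gamma\alpha\|^2\simeq\chi_\ell\|\alpha\|^2,\qquad \langle B\Gamma\alpha,r\rangle\simeq\tfrac1n\big(\langle B,G_\tau\rangle-\|B\|_F^2\big)\langle\alpha,a\rangle\simeq0 .
$$

The term $\langle B\Gamma\alpha,\bar x_\ell\rangle$ drops out because $\bar x_\ell\simeq J_{s_\ell}(z^\ell)$, which is $\mathcal H_\ell$-measurable.

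Taking $\alpha=a_{>\ell}$ and using (14) gives $F(s_\ell)\simeq\|r\|^2+\chi_\ell s_\ell$. Taking $\alpha=V^\top\Pi_\ell^\perp e$ gives $\|e\|^2\simeq\|r\|^2+\chi_\ell\|e\|^2$. Therefore

$$
\|e\|^2\simeq\frac{F(s_\ell)-\chi_\ell s_\ell}{1-\chi_\ell}=s_{\ell+1}.
$$

This proves (18) and completes the induction.

The output satisfies $\hat x\simeq\bar x_L$, so (14) gives $\|\hat x-x^*\|^2\simeq F(s_L)$. This proves part 2. ∎

## C Proof of Corollary 3

In this section, $\asymp$ and $O(1)$ hide constants that depend only on $\mu$ and $C_0$. By Proposition 1,

$$
F'(s)=\frac1{n(\mu-\beta)^2}\sum_i\Pr\big(N_1>\sqrt n\,c_i,\ N_2>\sqrt n\,c_i\big),
$$

where $N_1,N_2$ are centered jointly Gaussian variables with variance $\rho$ and covariance $\rho-s$. The derivative of such a probability with respect to the covariance is the joint density at the corner. Hence

$$
-F''(s)=\frac{1}{2\pi(\mu-\beta)^2\sqrt{s(2\rho-s)}}\cdot\frac1n\sum_i\exp\Big(-\frac{nc_i^2}{2\rho-s}\Big).
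$$

By Jensen's inequality, the last average lies in $[e^{-C_0^2/\rho},1]$. So $-F''(s)\asymp s^{-1/2}$ on $(0,\rho]$. Integrating twice gives

$$
H(s,s')\asymp\int_0^s\big(\sqrt{s'}-\sqrt t\big)\,dt\asymp s\sqrt{s'}.
$$

Also $F(s)\asymp s$, because $H(s,\rho)\le F(s)\le s$.

Put $\Lambda_\ell=1+\log(\rho/s_\ell)$. Every layer increases $\Lambda$ by at least $2\log(1/\lambda)$. Therefore a product layer has $\Lambda_{\ell+1}-\Lambda_\ell\asymp1$, while a factor or reuse layer has

$$
\Lambda_{\ell+1}-\Lambda_\ell=\tfrac12\Lambda_{\tau(\ell)}+O(1)\qquad\text{and}\qquad\Lambda_{\ell+1}-\Lambda_\ell\asymp\Lambda_{\tau(\ell)}.
$$

By Theorem 2, a depth is sufficient if some allowed schedule has $F(s_L)\le\varepsilon/2$ for all $n$. It is insufficient if all allowed schedules have $F(s_L)\ge2\varepsilon$ for all $n$. Since $\log(1/F(s_L))=\Lambda_L+O(1)$, it remains to estimate the largest attainable $\Lambda_L$.

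**First two rows.** Every solve has $\Lambda_{\tau(\ell)}=\Lambda_0=1$. Hence $\Lambda_L-1\asymp L$.

**At most $k$ factor layers.** These layers cut the schedule into at most $k+1$ phases. Each phase multiplies $\Lambda$ by at most $1+CL$, so $\Lambda_L\le(1+CL)^{k+1}$. Conversely, take $j=\lfloor L/(k+1)\rfloor$ product layers, followed by $k$ phases of one factor layer and $j-1$ reuse layers each. Fill any remaining layers with products. This gives $\Lambda_L\ge(1+j/C)^{k+1}$.

**Any number of factor layers.** Every layer satisfies $\Lambda_{\ell+1}\le\frac32\Lambda_\ell+C$, so $\Lambda_L\le(1+2C)(3/2)^L$. If all layers are factor layers, then $\Lambda_{\ell+1}-2C\ge\frac32(\Lambda_\ell-2C)$, and $\Lambda_\ell\ge2C+1$ after $O(1)$ layers. Hence the best schedule has $\Lambda_L\asymp(3/2)^L$. ∎
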